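# High-Resolution Limits of Learning Vector Quantization with Bregman Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract:** Learning vector quantization (LVQ) classifies a point by the label of its nearest prototype, and can approach the Bayes rule as the number of prototypes grows. We ask how many prototypes this takes, and how many can be saved by the choice of a Bregman divergence. For a $C^2$ Bayes boundary in $\mathbb R^d$, the least number that reproduces the Bayes rule outside an $\varepsilon$-neighborhood of the boundary lies asymptotically between $\frac12A\varepsilon^{-(d-1)/2}$ and $A\varepsilon^{-(d-1)/2}$. Here $A$ is an explicit curvature integral that does not involve the divergence. The upper value is exact unless two convex parts of the boundary face each other. When $A>0$, the choice of divergence is therefore worth at most a factor of two. This factor is sharp between the Euclidean and generalized Kullback-Leibler divergences, in both directions. We also prove a Zador-type law for the excess classification error, with an exact constant for convex Bayes regions in the plane.

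*Keywords:* learning vector quantization, Bregman divergences, high-resolution theory, Bayes error

## 1. INTRODUCTION

Learning vector quantization (Kohonen, 1995) represents a classifier by a finite set of labeled prototypes, whose number determines both memory and evaluation time. The Euclidean distance is often replaced by a Bregman divergence, such as the Kullback-Leibler divergence, in the hope of a better fit to the data (Banerjee et al., 2005; Mwebaze et al., 2011).

Mavridis and Baras (2020), following Baras and LaVigna (1991), studied LVQ with Bregman divergences as a stochastic approximation scheme. They argued that its error tends to the Bayes error as the number of prototypes grows. This leaves two design questions unanswered: how many prototypes a given accuracy requires, and what is gained by choosing one divergence over another.

For compression, such questions are answered by Zador's theorem (Zador, 1982; Graf and Luschgy, 2000), recently extended to Bregman divergences by Boutoille and Pagès (2026). For classification, there are margin bounds based on nets (Gottlieb et al., 2014), rates for random prototypes (Györfi and Weiss, 2021), and high-rate results for detection exponents (Gupta and Hero, 2003). We know of no counterpart of Zador's theorem for the best nearest-prototype classifier.

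The closest results concern the approximation of convex bodies by polytopes (McClure and Vitale, 1975; Schneider, 1981; Gruber, 1993; Ludwig, 1999; Böröczky, 2000). Our curvature integrals, and the use of the second fundamental form as a local metric, come from that theory. A polytope becomes a Euclidean classifier by reflecting one prototype in its facets (Salzberg et al., 1995), which gives upper bounds in the convex Euclidean case. It does not give lower bounds, since decision regions need not be convex and $k$ prototypes can create order $k^2$ facets (see Erickson, 2003).

In this work, we prove first-order bounds for arbitrary $C^2$ boundaries and Bregman divergences (Theorems 2 and 3). Only the *elliptic* points, where all principal curvatures have the same sign, contribute. In contrast, saddle points do contribute for triangulations (Atariah et al., 2018). Unlike Zador's law, the answer is not always local: one prototype can serve two distant parts of the boundary, but almost no prototype can serve three. The resulting factor of two is exactly the largest advantage that one divergence can have over another (Theorem 4).

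Section 2 states the problem. Section 3 constructs codebooks, and Section 4 proves the lower bounds. Section 5 treats the choice of divergence and practical implications, and Section 6 concludes.

## 2. PRELIMINARIES

### 2.1 Bregman Codebooks

Throughout, $d=n+1\ge2$, and $U\subseteq\mathbb R^d$ is open and convex. The letters $c,C$ denote positive constants that may change from line to line.

**Definition 1.** A *generator* is a function $\phi\in C^2(U)$ with positive definite Hessian. Its Bregman divergence is $d_\phi(x,\mu)=\phi(x)-\ell^\phi_\mu(x)$, where
$$\ell^\phi_\mu(x)=\phi(\mu)+\nabla\phi(\mu)\cdot(x-\mu)=\theta\cdot x-\phi^*(\theta),\qquad \theta=\nabla\phi(\mu),$$
and $\phi^*$ is the Legendre transform. We call $\ell^\phi_\mu$ the *score* of $\mu$.

A *codebook* is a finite set of prototypes in $U$ with labels $\pm$. A point receives the label of the *winner*, the prototype of largest score, with ties broken in a fixed order. Scores are affine, so each Voronoi cell is convex, and it contains its prototype (Boissonnat et al., 2010). On compact convex subsets of $U$,
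$$c|x-\mu|^2\le d_\phi(x,\mu)\le C|x-\mu|^2.\tag{1}$$

### 2.2 The Bayes Boundary

Let $g=\pi_+p_+-\pi_-p_-$, where $\pi_\pm$ are the priors and $p_\pm$ the class densities. The *excess error* of a classifier over the Bayes error is the integral of $|g|$ over the set where its label differs from $\operatorname{sign}g$.

**Assumption 1.** The data lie in a compact convex set $S\subset U$ with nonempty interior. There is a $C^2$ function $F$ on a neighborhood of $S$ with $\nabla F\ne0$ on $\Sigma_0=\{F=0\}$. The set $\Sigma=\Sigma_0\cap S$ is nonempty, and $\Sigma_0\cap\partial S$ has zero area. With $\tau(x)=\operatorname{dist}(x,\Sigma_0)$,
$$g=\operatorname{sign}(F)\,\beta w\,\tau^{\beta-1}\quad\text{on }S,$$
where $\beta\ge1$ and $w$ is continuous and positive.

**Example 1.** Noiseless labels with a continuous positive data density give $\beta=1$. If $g$ is $C^2$ with nonvanishing gradient on its zero set, then $\beta=2$ and $w=|\nabla g|/2$ on $\Sigma$.

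**Problem 1.** Determine the asymptotics of

- $N_\phi(\varepsilon)$, the least size of a codebook that gives the Bayes label to every $x\in S$ with $\tau(x)>\varepsilon$;
- $R_\phi(k)$, the infimum of the excess error over codebooks of size at most $k$.

**Definition 2.** A point of $\Sigma$ is *elliptic* if its principal curvatures are nonzero and of one sign. Its *outer class* is the class on the side that locally contains the tangent hyperplane. Two distinct elliptic points in the interior of $S$ *face each other* if they have the same outer class and $F$ never has the strict sign of the other class on the segment between them.

If one Bayes region is convex, no two points face each other.

Let $K$ be the absolute Gauss curvature at elliptic points and zero elsewhere. This function is continuous. Let $\kappa_n$ be the volume of the unit ball of $\mathbb R^n$, and $\vartheta_n$ the least density of a covering of $\mathbb R^n$ by equal balls. We use two standard facts (Rogers, 1964). Periodic coverings have densities arbitrarily close to $\vartheta_n$. Covering a fixed convex body $D$ by balls of radius $r\to0$ takes $(\vartheta_n+o(1))|D|/(\kappa_nr^n)$ balls.

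Put $\gamma=2\beta/n$ and
$$A=\frac{\vartheta_n}{2^n\kappa_n}\int_\Sigma\sqrt K\,d\sigma,\qquad W=\Big(\int_\Sigma\big(wK^{\beta/n}\big)^{\frac1{1+\gamma}}d\sigma\Big)^{1+\gamma}.$$
Two further constants depend only on $n$ and $\beta$:
$$a=\min_{m\in\mathbb R}\int_{\kappa_n|y|^n\le1}\Big|\tfrac12|y|^2-m\Big|^\beta dy,\qquad b=\inf_{Y,m}\ \operatorname*{mean}_{y\in\mathbb R^n}\Big|\tfrac12\operatorname{dist}(y,Y)^2-m\Big|^\beta .$$
Here $Y$ ranges over periodic subsets of $\mathbb R^n$ of density one.

## 3. CONSTRUCTION OF CODEBOOKS

We first show that, for any generator, a small cluster of prototypes can realize a difference of two convex piecewise affine functions. Such differences are a familiar approximation tool (e.g., Siahkamari et al., 2020).

**Lemma 1.** *Fix $\Lambda\ge1$ and $\eta\in(0,\frac12)$, and let $\rho$ be small. Take $\sigma\in S$ and orthonormal coordinates $x=\sigma+(\xi,z)$, $\xi\in\mathbb R^n$. Let $P_\pm$ be the maximum of $k_\pm$ distinct functions $u\cdot\xi+v$ with $|u|\le\Lambda\rho$ and $|v|\le\Lambda\rho^2$. Then there are $k_+$ positive and $k_-$ negative prototypes within $\eta\rho$ of $\sigma$ whose best positive score minus best negative score is a positive multiple of*
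$$z+P_+(\xi)-P_-(\xi)+O(\rho|z|).$$
*The estimate is uniform in $\sigma$, the coordinates and $P_\pm$.*

*Proof.* Translate, and subtract an affine function from $\phi$, so that $\sigma=0$, $\phi(0)=0$ and $\nabla\phi(0)=0$. On a ball of fixed radius about $0$, the Hessian of $\phi^*$ is then bounded above and below. Let $R=c_0\eta\rho$, and define $s_\pm>0$ by $\phi^*(0,\pm s_\pm)=R^2$. Then $s_\pm$ and $\lambda=s_++s_-$ are comparable to $R$.

For each piece $(u,v)$ of $P_\pm$, solve
$$\phi^*(\lambda u,\pm s)=R^2-\lambda v$$
for $s$. At $s=s_\pm$, the two sides differ by $O(R^2\rho)$. On $[s_\pm/2,2s_\pm]$, the derivative of the left side is at least $cR$. So there is a solution $s=s_\pm+O(R\rho)$.

The prototype $\nabla\phi^*(\lambda u,\pm s)$ lies within $\eta\rho$ of $0$ if $c_0$ is small. Its score is $\pm sz+\lambda(u\cdot\xi+v)-R^2$. Take maxima, subtract, and divide by $\lambda$. □

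Clusters can be combined without matching their decision boundaries. Let $\{\sigma_i\}$ be a maximal $\rho$-separated subset of $\Sigma$. It has $O(\rho^{-n})$ points. Place a nonempty cluster within $\eta\rho$ of each $\sigma_i$.

**Lemma 2.** *One can add $O(\rho^{-n})$ correctly labeled prototypes in $S$ so that the winner at each $x\in S$ is either an added prototype with the Bayes label of $x$, or belongs to a cluster with $|x-\sigma_i|\le q_0\rho$. The constant $q_0$ is independent of $\rho$, $\eta$ and the clusters.*

*Proof.* By (1), there is $q\ge1$ such that the winner is at most $q$ times as far away, in Euclidean distance, as any other prototype. Write $D(x)=\operatorname{dist}(x,\Sigma)$. For each $t=3q\rho\,2^j$, $j\ge0$, add a maximal $t/(2q)$-separated subset of $\{x\in S:t\le D(x)<2t\}$. This subset has $O(t^{-n})$ points.

If $D(x)\ge3q\rho$, the winner is within $D(x)/2$ of $x$. It is therefore an added prototype on the same side of $\Sigma$.

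If $D(x)<3q\rho$, the winner is within $q(3q+2)\rho$ of $x$. Suppose it were an added prototype with the wrong label. By convexity, its cell would contain a point of $\Sigma$. That point is within $2\rho$ of a cluster and at least $3q\rho$ from the winner, a contradiction. □

We now locate the region that each cluster must serve. The set
$$V_i=\{x:|x-\sigma_i|\le q_0\rho,\ d_\phi(x,\sigma_i)\le d_\phi(x,\sigma_j)\text{ for all }j\}$$
is convex and contains a ball of radius $c\rho$ about $\sigma_i$. The affine function $d_\phi(\cdot,\sigma_i)-d_\phi(\cdot,\sigma_j)$, $j\ne i$, is at most $-c\rho^2$ at $\sigma_i$. Where cluster $i$ wins, it is at most $C\eta\rho^2$. Indeed, if it is positive there, both sites are within $C\rho$, and moving them by $\eta\rho$ changes the divergences by at most $C\eta\rho^2$. So cluster $i$ wins only in the $(1+C\eta)$-dilate of $V_i$ about $\sigma_i$.

Use tangent coordinates at $\sigma_i$, with $z$ increasing toward $F>0$. For $|\xi|\le C\rho$, the surface $\Sigma_0$ is the graph
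$$z=\tfrac12\xi^TH_i\xi+o(\rho^2),$$
uniformly in $i$. A cluster given by Lemma 1 can then err only where $|z|=O(\rho^2)$. At such points it wins only if $\xi\in\Omega_i$, where $\Omega_i$ is a $(1+C\eta)$-dilate of $V_i\cap\{z=0\}$.

For small $\rho$, the pieces of $\Sigma_0$ over $(1-\eta)(V_i\cap\{z=0\})$ lie in the interiors of the $V_i$, so they are disjoint. Hence, for continuous $\chi\ge0$,
$$\limsup_{\rho\to0}\sum_i|\Omega_i|\chi(\sigma_i)\le(1+C\eta)\int_\Sigma\chi\,d\sigma.\tag{2}$$

Fix a periodic set $Y$ of density one, a number $m$, and a continuous function $\nu>0$ on $\Sigma$. Let $\delta\in(0,1)$ and $\rho=Lh$. Limits are taken in the order $h\to0$, $L\to\infty$, $\eta\to0$, $\delta\to0$.

*Sites with $K(\sigma_i)\ge\delta$.* Write $H_i=\pm G^2$ with $G$ positive definite, and set
$$y=G\xi,\qquad h_i=h\big(\sqrt{K(\sigma_i)}/\nu(\sigma_i)\big)^{1/n}.$$
Let $P=\max_p(p\cdot y-\frac12|p|^2)+mh_i^2$, where $p$ ranges over the points of $h_iY$ that are nearest to some point of $G\Omega_i$. Apply Lemma 1 with $(P_-,P_+)=(P,0)$ if $H_i$ is positive definite, and with $(0,P)$ otherwise.

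Since $\det G=\sqrt{K(\sigma_i)}$, the cluster has $(1+O(1/L))|\Omega_i|\nu(\sigma_i)h^{-n}$ prototypes. Over $\xi\in\Omega_i$, its errors lie in a vertical interval that meets $\Sigma_0$ and has length at most
$$\Big|\tfrac12\operatorname{dist}(y,h_iY)^2-mh_i^2\Big|+o(h^2).\tag{3}$$

*Sites with $K(\sigma_i)<\delta$.* Write $H_i=G_-^2-G_+^2$, with $G_\pm$ positive semidefinite and having orthogonal ranges. Put $h'=\delta^{1/(4n)}h$. Let $P_\pm=\max_p(p\cdot G_\pm\xi-\frac12|p|^2)$, where $p$ ranges over a maximal $h'$-separated subset of $G_\pm\Omega_i$. The vertical error is at most $h'^2/2+o(h^2)$.

Since $\det G_\pm\le\sqrt\delta$, the cluster has at most $C\big((\rho/h')^{n-1}+\sqrt\delta(\rho/h')^n\big)$ prototypes. All these sites together use at most
$$C(\delta^{-1/4}/L+\delta^{1/4})h^{-n}$$
prototypes. This is negligible in our order of limits, as are the $O(L^{-n}h^{-n})$ prototypes of Lemma 2. By (2), the whole codebook has asymptotic size at most $h^{-n}\int_\Sigma\nu$.

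For $N_\phi$, take $Y$ with covering radius $r$ such that $\kappa_nr^n$ is close to $\vartheta_n$. Take $m=r^2/4$, and $\nu$ slightly larger than $\sqrt K$. Then $h_i\le h$, and (3) is at most $r^2h^2/4+o(h^2)$. So $h$ may be any fixed fraction, less than one, of $2\sqrt\varepsilon/r$.

For $R_\phi$, take $\int_\Sigma\nu<1$ and $h=k^{-1/n}$. A vertical error $e$ costs at most $(w+o(1))e^\beta$ per unit area. Averaging over $\Omega_i$, using (2) and (3), and optimizing $Y$ and $m$ gives
$$\limsup_{k\to\infty} k^\gamma R_\phi(k)\le b\int_\Sigma wK^{\beta/n}\nu^{-\gamma}d\sigma .$$
Now take $\nu$ proportional to $(wK^{\beta/n})^{1/(1+\gamma)}+\nu_0$, with $\nu_0\downarrow0$ and $\int\nu\uparrow1$. This proves the upper bounds.

**Theorem 1.** *Under Assumption 1, every generator $\phi$ satisfies*
$$\limsup_{\varepsilon\to0}\varepsilon^{n/2}N_\phi(\varepsilon)\le A,\qquad\limsup_{k\to\infty}k^\gamma R_\phi(k)\le bW.$$

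## 4. HIGH-RESOLUTION LIMITS OF LEARNING VECTOR QUANTIZATION

The lower bounds use only the convexity of the cells. Consider a sequence of partitions of $S$ into $k$ labeled convex cells. We take the cells closed and discard those with empty interior. Put $h=\sqrt\varepsilon$ in the margin problem and $h=k^{-1/n}$ in the error problem. In both cases we may assume that
$$k=O(h^{-n}),\qquad\text{excess error}=O(h^{2\beta}),\tag{4}$$
since otherwise there is nothing to prove. We pass to subsequences freely.

### 4.1 Cells Near an Elliptic Patch

Fix a small $\delta>0$. By Vitali's covering theorem, finitely many small disjoint balls in the interior of $S$ cover almost all of the elliptic area. Inside them choose disjoint compact boxes $B_j$ with the following properties.

- The *patches* $\Sigma_j=\Sigma\cap B_j$ omit an elliptic area less than $\delta$.
- Each $\Sigma_j$ is the graph $z=f(\xi)$ over the base of $B_j$, with slope at most $\delta$. It avoids the top and bottom of $B_j$, and the outer class lies above it.
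- For a constant positive definite $G$, we have $G^2\le-\nabla^2f\le(1+\delta)G^2$.
- On $B_j$, the function $w$ is within a factor $1+\delta$ of a constant $w_j$, and $\tau\ge(1-\delta)|z-f|$.

We can also arrange that no hyperplane is tangent to two patches. On an elliptic patch, the offset of the tangent hyperplane is a $C^1$ function of its normal, in either orientation. This function and its gradient determine the point of tangency. For two disjoint patches, the offsets therefore agree only on a null set. Remove a small neighborhood of the corresponding points and subdivide the boxes.

In $B_j$ use the coordinates $(y,z)$, with $y=G\xi$. Then $-\nabla^2f\ge\mathrm{Id}$, and the base becomes a parallelepiped $D_j$ with
$$|D_j|=(1+O(\delta))\int_{\Sigma_j}\sqrt K\,d\sigma.\tag{5}$$
The height $t=z-f(y)$ is convex. For a compact convex $Q\subseteq B_j$, let $t_Q=\min_Qt$. Let $V_Q(s)$ be the measure of the *trace* $\{y:(y,f(y)+s)\in Q\}$, and let $\Phi_Q(s)=\int_{-\infty}^sV_Q$ be the volume of $Q\cap\{t\le s\}$.

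**Lemma 3.** *For $s\ge t_Q$, the trace lies in a ball of radius $\sqrt{2(s-t_Q)}$ whose center does not depend on $s$, and*
$$\Phi_Q(s)\ge\frac{(s-t_Q)V_Q(s)}{n+1},\qquad\Phi_Q(s)\ge\frac{V_Q(s)^{1+2/n}}{(n+2)\kappa_n^{2/n}}.$$

*Proof.* Let $(y_Q,z_Q)$ minimize $t$ on $Q$. Strong convexity in $y$ gives $t\ge t_Q+\frac12|y-y_Q|^2$ on $Q$, which is the first claim.

For $s>t_Q$, the set $Q\cap\{t\le s\}$ contains the cone from $(y_Q,z_Q)$ over $Q\cap\{t=s\}$. The volume of this cone is
$$\frac1{n+1}\int_{\rm trace}\big[f(y)+s-z_Q-\nabla f(y)\cdot(y-y_Q)\big]dy\ \ge\ \frac1{n+1}\int_{\rm trace}\Big[s-t_Q+\tfrac12|y-y_Q|^2\Big]dy.$$
This gives the first inequality.

Write $V_Q(s)=\kappa_nr^n$. Then $s-t_Q\ge r^2/2$. Comparison with a ball shows that the mean of $|y-y_Q|^2$ over the trace is at least $nr^2/(n+2)$. So the cone has volume at least $V_Q(s)r^2/(n+2)$. □

We apply this notation to the intersections of the cells with $B_j$. For $T\ge1$, a cell is *$T$-attached* to $\Sigma_j$ if it has the outer label, $t_Q\ge-Th^2$, and $V_Q(s)\ge h^n/T$ for some $s\le Th^2$.

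The other outer cells contribute little. Fix $T_0$ and let $|s|\le T_0h^2$. By (4), the sum of $\Phi_Q(s)$ over outer cells is $O(h^2)$. By Lemma 3, the cells with $t_Q<-Th^2$ therefore have total trace $O(1/T)$. The cells with $V_Q(s)<h^n/T$ do as well. Hence, for large $T$,
$$\sum_{\text{outer, not $T$-attached}}V_Q(s)=O(1/T),\qquad|s|\le T_0h^2.\tag{6}$$

### 4.2 Cells Shared Between Patches

**Lemma 4.** *Fix $T$. Only $o(h^{-n})$ cells are $T$-attached to three patches. If no point of $\Sigma_j$ faces a point of $\Sigma_{j'}$, $j\neq j'$, then only $o(h^{-n})$ cells are $T$-attached to both.*

*Proof.* Constants may depend on $T$ and on the patches. For an attached cell, call the point of the patch over $y_Q$ its *contact*. By Lemma 3, $Q\cap\{t\le Th^2\}$ has volume at least $ch^{n+2}$. It lies in a box with $n$ sides $Ch$ parallel to the tangent hyperplane at the contact, and one side $Ch^2$. A convex set that fills a fixed fraction of a box contains a translate of a fixed multiple of that box. So the cell contains an $n$-dimensional disc of radius $ch$, parallel to the tangent hyperplane and within $Ch$ of the contact.

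Suppose a cell has contacts $x,x'$ in two patches. Their tangent hyperplanes differ. By compactness, either they make an angle at least $c$, or $x'$ is at distance at least $c$ from the tangent hyperplane at $x$. In the first case take the Minkowski average of the two discs. In the second, average the first disc with the segment between the disc centers, which we call the *axis*.

Either way, the cell contains a $d$-dimensional ball of radius $ch$ centered on the axis. By convexity, it contains a ball of radius $csh$ around each point of the axis at distance at least $s$ from both ends.

If the two patches have no facing points, compactness gives a point of $[x,x']$ in the opposite class with $\tau\ge c$. The cell then contributes at least $ch^n$ to the excess error. That error tends to zero, which proves the second claim.

Now suppose there are contacts $x_1,x_2,x_3$ in three patches, with $[x_1,x_3]$ the longest side of their triangle. Fix a large $\Lambda$ and a small $s$. There are three cases.

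1. The point $x_2$ is at least $\Lambda h$ from the line $x_1x_3$. The cell contains a triangle of area $c\Lambda h$ and a ball of radius $ch$, so its volume is at least $c\Lambda h^n$. There are $O(h^{-n}/\Lambda)$ such cells.

2. The point $x_2$ is within $s$ of the edge of its patch. Each such cell occupies volume at least $ch^{n+2}$ in a common set of volume $O(sh^2)$. There are $O(sh^{-n})$ such cells.

3. Neither holds. The axis for $x_1,x_3$ then has a point within $O(\Lambda h)$ of $x_2$ and at distance at least $c$ from both ends. For a distance $cs$ on either side of this point, the axis stays in the box of $x_2$. Along that stretch, $t$ has bounded second derivative, is at least $-Th^2$, and is $O(\Lambda h)$ at the middle. Its slope at the middle is therefore $o(1)$. So the cell occupies volume at least $csh^n$ in $\{|t|\le Cs^2\}$, a set of volume $O(s^2)$. There are $O(sh^{-n})$ such cells.

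Let $h\to0$, and then $\Lambda\to\infty$ and $s\to0$. □

Along a diagonal subsequence, define
$$\nu_j=\lim_{T\to\infty}\lim_{h\to0}h^n\,\#\{\text{cells $T$-attached to }\Sigma_j\}.$$
Put $M=1$ if no two points face each other, and $M=2$ otherwise. Lemma 4 gives
$$\sum_j\nu_j\le M\lim h^nk.\tag{7}$$

### 4.3 The Margin Problem

Here every outer cell has $t_Q\ge-(1+2\delta)\varepsilon$, and the outer traces at level $(1+2\delta)\varepsilon$ cover $D_j$. By Lemma 3, each trace lies in a ball of radius $r=2\sqrt{(1+2\delta)\varepsilon}$. By (6), the balls of the attached cells cover all of $D_j$ except a set of measure $O(1/T)$.

Enlarge these balls to radius $(1+\delta)r$, and take a maximal $\delta r$-separated subset of what remains uncovered. The balls of radius $\delta r/2$ about its points are disjoint and miss the original balls. So it has $O(T^{-1}\delta^{-n}h^{-n})$ points, and adding them as centers completes a covering of $D_j$. Letting $h\to0$ and then $T\to\infty$ gives
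$$\nu_j\ge(1-O(\delta))\frac{\vartheta_n|D_j|}{2^n\kappa_n}.$$
Sum over $j$, use (5) and (7), and let $\delta\to0$. Together with Theorem 1, this yields the first main result.

**Theorem 2.** *Under Assumption 1, every generator $\phi$ satisfies*
$$\frac A2\le\liminf_{\varepsilon\to0}\varepsilon^{n/2}N_\phi(\varepsilon)\le\limsup_{\varepsilon\to0}\varepsilon^{n/2}N_\phi(\varepsilon)\le A.$$
*If no two points face each other, in particular if one Bayes region is convex, then*
$$\lim_{\varepsilon\to0}\varepsilon^{n/2}N_\phi(\varepsilon)=\frac{\vartheta_n}{2^n\kappa_n}\int_\Sigma\sqrt K\,d\sigma .$$
*The lower bounds also hold if $\phi$ depends on $\varepsilon$.*

### 4.4 The Excess Error

Fix a patch, and sum over its outer cells to define
$$\Phi_h(s)=\frac1{h^2|D_j|}\sum_Q\Phi_Q(h^2s).$$
Almost everywhere, $\Phi_h'(s)\in[0,1]$ is the fraction of the level $t=h^2s$ that has the outer label. By (4), $\Phi_h(0)$ is bounded. So a subsequence converges locally uniformly to a function $\Phi$.

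Take any $v<|D_j|/\nu_j$, and let $Z=\frac12|y|^2$ with $y$ uniform in the centered ball of volume $v$. Define
$$\Gamma(u)=\min\Big\{1,\big((n+2)(\kappa_n/v)^{2/n}u\big)^{\frac n{n+2}}\Big\},\qquad\Phi_*(s)=\mathbb E(s-Z)_+ .$$
Direct computation gives $\Phi_*'=\Gamma(\Phi_*)$. Sum the last inequality of Lemma 3 over the attached cells and apply Hölder's inequality. With (6), this gives $\Phi_h'\le\Gamma(\Phi_h)+O(1/T)$ on bounded intervals. Hence $\Phi'\le\Gamma(\Phi)$.

Let $\omega$ be the measure on $[0,\infty)$ with $\omega([0,u])=\beta u^{\beta-1}$. For $\beta=1$ it is a unit mass at zero. By the theorems of Fubini and Fatou, $h^{-2\beta}$ times the excess error in $B_j$ has lower limit at least $(1-O(\delta))w_j\,\sigma(\Sigma_j)\,\mathcal E$, where
$$\mathcal E=\int_{[0,\infty)}\Big[\Phi(-u)+\int_u^\infty(1-\Phi'(s))\,ds\Big]d\omega(u).$$
By (4), $\mathcal E$ is finite, so $\Phi(s)-s$ has a finite limit at $+\infty$.

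Where $\Phi>0$, the differential inequality shows that $\Phi_*^{-1}(\Phi(s))-s$ is nonincreasing. Call its limit $m$. Then $\Phi(s)\ge\Phi_*(s+m)$ wherever $\Phi>0$, and hence everywhere by continuity and monotonicity. The difference of the two sides tends to zero at $+\infty$. It follows that
$$\Phi(-u)\ge\mathbb E(m-Z-u)_+,\qquad\int_u^\infty(1-\Phi')\ge\mathbb E(Z-m-u)_+ .$$
Integrating against $\omega$ gives $\mathcal E\ge\mathbb E|Z-m|^\beta\ge av^\gamma$. Consequently,
$$\liminf k^\gamma(\text{excess error})\ge(1-O(\delta))\,a\sum_jw_j\,\sigma(\Sigma_j)\Big(\frac{|D_j|}{\nu_j}\Big)^\gamma.\tag{8}$$
By (7), $\sum_j\nu_j\le M$. Hölder's inequality bounds the sum in (8) below by
$$M^{-\gamma}\Big(\sum_j\big(w_j\,\sigma(\Sigma_j)|D_j|^\gamma\big)^{\frac1{1+\gamma}}\Big)^{1+\gamma}.$$
By (5), this tends to $M^{-\gamma}W$ as $\delta\to0$. We arrive at the counterpart of Zador's theorem.

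**Theorem 3.** *Under Assumption 1, every generator $\phi$ satisfies*
$$M^{-\gamma}aW\le\liminf_{k\to\infty}k^\gamma R_\phi(k)\le\limsup_{k\to\infty}k^\gamma R_\phi(k)\le bW,\qquad\gamma=\frac{2\beta}{d-1},$$
*where $M=1$ if no two points face each other, and $M=2$ otherwise. The lower bound also holds if $\phi$ depends on $k$.*

**Corollary 3.1.** *In the plane, $a=b$ for every $\beta$. For $\beta=2$:*

1. *If $d=2$, $g$ is as in Example 1, and no two points face each other, then*
$$\lim_{k\to\infty}k^4R_\phi(k)=\frac1{1440}\Big(\int_\Sigma|\nabla g|^{1/5}K^{2/5}d\sigma\Big)^5.$$
2. *If $d=3$, then $b/a<1.05$.*
3. *As $d\to\infty$, $\limsup 2^\gamma b/a\le\pi^2/6$.*

*Proof.* For $n=1$, the choice $Y=\mathbb Z$ gives $b\le a$, and Theorem 3 for a disc gives $a\le b$. For $\beta=2$, both constants are variances. If $n=1$, then $a=1/720$. If $n=2$, then $a=1/(48\pi^2)$, and the hexagonal lattice gives $b\le43/19440$.

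In general, $4\kappa_n^{4/n}a=\operatorname{Var}(X^{2/n})$ with $X$ uniform on $[0,1]$. Independent uniform points on large tori give $4\kappa_n^{4/n}b\le\operatorname{Var}(E^{2/n})$ with $E$ standard exponential. The ratio of these variances tends to $\operatorname{Var}(\log E)/\operatorname{Var}(\log X)=\pi^2/6$. □

## 5. CHOICE OF DIVERGENCE AND PRACTICAL IMPLICATIONS

When $A>0$, Theorem 2 allows one divergence to save at most half of the prototypes that another needs. We show that this saving occurs. Let $\phi,\psi$ be generators such that, along some line, the ratio $\psi''/\phi''$ of their second derivatives is not constant.

*Choice of points.* On this line, the $\phi$-scores of $p$ and $p'$ agree at the $\phi''$-weighted mean of $[p,p']$, and likewise for $\psi$. If the two means agreed on every interval, differentiation in each endpoint would give $\psi''/\phi''=\int\psi''/\int\phi''$ at both endpoints. The ratio would then be constant. So the means differ on some interval.

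Make the line the $z$-axis and this interval $[0,p]$, oriented so that the $\psi$-mean is closer to $0$ than the $\phi$-mean $x_+$. Subtract affine functions so that $\phi$, $\psi$ and their gradients vanish at $0$. For $y_+$ on the axis slightly beyond $p$,
$$\ell^\phi_{y_+}(x_+)<0<\ell^\psi_{y_+}(x_+).$$
Let $x_-$ and $y_-$ be the axis points $-s$ and $-3s$, with $s>0$ small. Then $\ell^\phi_{y_-}(x_-)<0$ and $\ell^\psi_{y_-}(x_-)=O(s^2)$. Write $0=\alpha x_++(1-\alpha)x_-$. Since $\alpha$ is comparable to $s$,
$$\alpha\,\ell^\psi_{y_+}(x_+)+(1-\alpha)\,\ell^\psi_{y_-}(x_-)>0=\psi(0).\tag{9}$$

Near $\theta=0$, each set $\{\theta:\theta\cdot x_\pm=\phi^*(\theta)\}$ is a hypersurface through $0$. Choose $\theta_\pm$ in these sets with the same small norm $\lambda>0$. The scores $\ell_\pm(x)=\theta_\pm\cdot x-\phi^*(\theta_\pm)$ vanish at $x_\pm$ and are negative at $0$.

*The classification problem.* For small $\xi$, let $\Psi(\xi)=\max_u\big(u\cdot\xi-\phi^*(u,0)\big)$, with $u$ near $0$. This function is $C^2$ with positive definite Hessian, and it vanishes to first order at $0$. Its tangent planes are $\phi$-scores that do not depend on $z$.

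Let $S$ be a cylinder of small radius $r_0$ about the axis, with $y_\pm$ in its interior. Take uniform data and noiseless labels. The positive class consists of
$$\{x\in S:\max(\ell_+(x),\ell_-(x))<\Psi(\xi)\}$$
and two *islands*, the balls of radius $r_0^3$ about $y_\pm$.

Below, $o(1)$ refers to $\varepsilon\to0$ followed by $r_0\to0$. The boundary consists of two spheres and the two elliptic caps $\{\ell_\pm=\Psi\}$. In the coordinates $\xi$, each cap has second fundamental form $(1+o(1))\nabla^2\Psi(0)/\lambda$, up to sign. So each cap contributes $(1+o(1))A_0$ to $A$, where
$$A_0=\vartheta_nr_0^n(4\lambda)^{-n/2}\sqrt{\det\nabla^2\Psi(0)}.$$
The spheres contribute $O(r_0^{3n/2})$. Thus $A=(2+o(1))A_0$.

*A small codebook for $\phi$.* Fix a small $\delta>0$ and put $r^2=4\lambda(1-\delta)\varepsilon$. Cover $\{|\xi|\le r_0\}$ optimally by balls of radius $r$ in the metric $\nabla^2\Psi(0)$. Take the tangent planes of $\Psi$ at their centers as positive scores. There are $(1+o(1))A_0((1-\delta)\varepsilon)^{-n/2}$ of them, and their maximum lies between $\Psi-(1+o(1))r^2/2$ and $\Psi$.

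The gradient of $\theta\cdot x_\pm-\phi^*(\theta)$ is nonzero at $\theta_\pm$. We can therefore move $\theta_\pm$ by $O(r^2)$ so as to lower $\ell_\pm$ by $(1+o(1))r^2/4$ near its cap. Take these as two negative scores. Outside the islands, an error now requires $|\Psi-\ell_\pm|\le(1+o(1))r^2/4$ for one of the signs. This gives $\tau\le(1+o(1))r^2/(4\lambda)<\varepsilon$.

For each island, apply the construction of Section 3 to the concentric ball of twice its radius. This adds $o(A_0)\varepsilon^{-n/2}$ prototypes, which beat all others on that ball. The cells of the positive ones cannot leave the ball, by convexity. The negative ones lose between the caps, because $\ell^\phi_{y_\pm}<0$ on $[x_-,x_+]$. So the combined codebook is correct wherever $\tau>\varepsilon$.

*A lower bound for $\psi$.* In any admissible codebook, a winning cell at the center of an island is convex and so lies within $\varepsilon$ of that island. Hence there are prototypes near $y_+$ and $y_-$.

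Suppose one prototype won both near $x_+$ and near $x_-$. Its score would be at least the scores of these two prototypes at the respective points. By (9) and continuity, it would then exceed $\psi$ at a point near $0$. This is impossible for a tangent plane of $\psi$.

So no cell is attached to both caps. Points of the same cap do not face each other. Section 4.3, applied to patches in the caps, therefore holds with $M=1$ and gives the lower bound $(2+o(1))A_0$. This establishes the sharpness of the factor two.

**Theorem 4.** *Let $d\ge2$, and let $\phi,\psi$ be generators on $U$ whose second derivatives along some line have a nonconstant ratio. For every $\delta>0$, there is a problem satisfying Assumption 1, with $A>0$, such that*
$$\limsup_{\varepsilon\to0}\varepsilon^{n/2}N_\phi(\varepsilon)\le\big(\tfrac12+\delta\big)A,\qquad\liminf_{\varepsilon\to0}\varepsilon^{n/2}N_\psi(\varepsilon)\ge(1-\delta)A.$$

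The hypothesis is symmetric in $\phi$ and $\psi$. It holds for $|x|^2$ and $\sum_ix_i\log x_i$ on the positive orthant. Thus each of the Euclidean and generalized Kullback-Leibler divergences can beat the other by a factor arbitrarily close to two.

The lower bound also bears on codebooks designed for compression and labeled afterwards (cf. Baras and Dey, 1999). Suppose that $A>0$, that the distance to the winner tends to zero uniformly on $S$, and that the empirical distribution of the prototypes has a weak limit giving no mass to $\Sigma$. Then every $\nu_j$ is zero, and (8) is incompatible with (4). So $k^\gamma$ times the excess error tends to infinity, whatever the labels.

This applies to distortion-optimal Euclidean codebooks for a data density $p>0$ on $S$, since their limiting density is proportional to $p^{d/(d+2)}$ (Graf and Luschgy, 2000, Theorem 7.5). Approaching the Bayes rule by minimizing distortion therefore loses an unbounded factor in excess error, whereas a poor choice of divergence loses a bounded one.

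## 6. CONCLUSION

We obtained high-resolution laws for nearest-prototype classification with an arbitrary Bregman divergence. The number of prototypes needed for a given margin is governed by the curvature of the elliptic part of the Bayes boundary. The divergence has no first-order effect unless elliptic points face each other, and then it can save up to a factor of two.

These results concern the best codebooks, and we do not claim that an LVQ recursion finds them. We have not proved that the limit exists when facing points are present, or closed the gap between $a$ and $b$ for $d\ge3$. For boundaries without elliptic points, our theorems show only that the leading terms vanish.
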